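# A short proof of the exponential convergence in $L^1$ of the kernel density estimator for $\phi$-mixing processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lei and Wu showed that the kernel density estimator converges exponentially in $L^1(\mathbb R^d)$ for stationary $\phi$-mixing samples with $\sum_k\phi_k<\infty$, whenever the kernel is a probability density, $h_n\to0$ and $nh_n^d\to\infty$. We give a short elementary proof, made of one triangle inequality and one Chernoff bound. With the same kernels and bandwidths, it requires only a common marginal density and $\phi_k\to0$. We also reprove their inequality of Hoeffding type for summable $(\phi_k)$, correcting a misprinted constant.

**Keywords:** kernel density estimator, $\phi$-mixing, exponential convergence, histogram.

**AMS Mathematical Subject Classification:** 62G07, 60G10, 60F10.

## 1 Introduction

Consider $\mathbb R^d$-valued random variables $X_1,X_2,\dots$ with a common law $\mu(dx)=f(x)dx$, and put $L_n=\frac1n\sum_{i=1}^n\delta_{X_i}$. We fix a Borel kernel $K$ and bandwidths $h_n>0$ such that

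**(H1)** $K\ge0$ and $\int K(x)\,dx=1$;

**(H2)** $h_n\to0$ and $nh_n^d\to\infty$.

Write $K_h(x)=h^{-d}K(x/h)$, and let $\|\cdot\|$ be the norm of $L^1(\mathbb R^d)$. The kernel estimator and its error are

$$f_n^*=K_{h_n}*L_n,\qquad J_n=\|f_n^*-f\|.$$

For independent samples, Devroye [3] proved that $J_n\to0$ exponentially under (H1) and (H2). Lei and Wu extended this as follows; the coefficients $\phi_k$ are defined in Section 2.

**Theorem 1.1** ([7, Theorem 2.1]). *Assume (H1) and (H2). If $(X_i)$ is stationary and $\sum_k\phi_k<\infty$, then*

$$\limsup_{n\to\infty}\frac1n\log\mathbb P(J_n>\delta)<0\qquad\text{for all }\delta>0.\tag{1.1}$$

The proof in [7] has an analytic part and a probabilistic part. The first, modelled on [3], approximates $K$ by a step function, treats each rectangle separately, fills its translates with grid cubes and estimates the boundary layer left over. The second rests on Rio's concentration inequality [8] for Lipschitz functions of dependent sequences.

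The only other route we know is the one Devroye [4] took for independent data: show that $J_n$ concentrates around its mean, and then that $\mathbb EJ_n\to0$. For mixing data this again calls for Rio's inequality, together with a covariance inequality and a truncation argument. Related results for dependent samples include the $L^1$ consistency theorems of Tran [11] and Hang et al. [5].

The proof in this Note needs neither an approximation of the kernel, nor a variance estimate, nor Rio's inequality. We move each point to a fixed point of its grid cell. Since translation is continuous in $L^1$, this bounds $J_n$ directly by the error of a histogram (Lemma 4.1). A Chernoff bound along arithmetic progressions then controls the histogram (Lemma 3.1). **The whole proof consists of Lemma 3.1 and Section 4.2**, and it uses neither stationarity nor the summability of $(\phi_k)$.

Several ingredients are borrowed.

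- Passing to a histogram with $o(n)$ cells is the strategy of [3], and rounding data to a grid is familiar from binned estimators [10].
- The union bound over unions of cells is the Bretagnolle–Huber argument [1]. It is also Step 3 of [7], whose authors point out that a deviation bound uniform over Borel sets would suffice.
- Splitting a sum into progressions goes back at least to Hoeffding [6]. That bounded $\phi$-mixing averages converge exponentially with no condition on the mixing rate is due to Schonmann [9]; see also Bryc and Smoleński [2]. Lemma 3.1 is an explicit form of this fact.

Our contribution is the direct comparison of Lemma 4.1 and the short proof obtained by combining it with these ideas.

## 2 Main results

Let $\mathcal F_m=\sigma(X_1,\dots,X_m)$, with $\mathcal F_m$ trivial for $m\le0$. For $k\ge1$ set

$$\phi_k=\sup\big\{|\mathbb P(V\mid U)-\mathbb P(V)|:\ m\ge1,\ U\in\mathcal F_m,\ \mathbb P(U)>0,\ V\in\sigma(X_j;\,j\ge m+k)\big\}.$$

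**Theorem 2.1.** *Let the $X_i$ have a common density $f$, and assume (H1) and (H2). If $\delta>2\phi_k$ for some $k\ge1$, then*

$$\limsup_{n\to\infty}\frac1n\log\mathbb P(J_n>\delta)\le-\frac{(\delta-2\phi_k)^2}{16k}.\tag{2.1}$$

*In particular, (1.1) holds as soon as $\phi_k\to0$.*

This contains Theorem 1.1. For completeness we also prove the second result of [7].

**Theorem 2.2.** *Let the $X_i$ have a common density $f$. Assume (H1) and $S_\phi:=\sum_{k\ge1}\phi_k<\infty$. Then for all $n\ge1$, $h_n>0$ and $r>0$,*

$$\mathbb P\big(|J_n-\mathbb EJ_n|>r/\sqrt n\big)\le2\exp\Big(-\frac{r^2}{2(1+2S_\phi)^2}\Big).\tag{2.2}$$

**Remark.** Inequality (2.2) is printed in [7] with $1+S_\phi$ in place of $1+2S_\phi$. The argument given there yields $1+2S_\phi$, and Section 5 shows that the printed version can fail.

## 3 A deviation inequality for $\phi$-mixing sequences

For $V\in\sigma(X_j;\,j\ge m+k)$ we have

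$$|\mathbb P(V\mid\mathcal F_m)-\mathbb P(V)|\le\phi_k\quad\text{a.s.}\tag{3.1}$$

Otherwise, the event $U$ on which the difference exceeds $\phi_k$, or the one on which it is below $-\phi_k$, would contradict the definition of $\phi_k$.

**Lemma 3.1.** *For every Borel set $A$, all $1\le k\le n$ and all $t>0$,*

$$\mathbb P\big(L_n(A)-\mu(A)>\phi_k+t\big)\le k\,e^{-t^2\lfloor n/k\rfloor/4}.$$

*Proof.* The event is empty if $t>1$, so let $t\le1$. Put $\lambda=t/2$ and $Z_i=1_A(X_i)-\mu(A)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, (3.1) gives

$$\mathbb E\big[e^{\lambda Z_i}\mid\mathcal F_{i-k}\big]\le1+\lambda\phi_k+\lambda^2\le e^{\lambda\phi_k+\lambda^2}.$$

Split $\{1,\dots,n\}$ into its $k$ residue classes modulo $k$. For a class $I$, Markov's inequality and successive conditioning, from the largest index downwards, give

$$\mathbb P\Big(\sum_{i\in I}Z_i>|I|(\phi_k+t)\Big)\le e^{-\lambda|I|(\phi_k+t)}\,e^{|I|(\lambda\phi_k+\lambda^2)}=e^{-t^2|I|/4}.$$

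If the average of $Z_1,\dots,Z_n$ exceeds $\phi_k+t$, then so does the average over one of the $k$ classes. Each class has at least $\lfloor n/k\rfloor$ elements, and the lemma follows. $\square$

## 4 Proofs of the main results

The two proofs are independent of each other. A reader interested only in exponential convergence can go straight to Section 4.2.

### 4.1 Proof of Theorem 2.2

We follow the martingale method behind Rio's inequality [8] and claim no novelty here. Write $J_n=G(X_1,\dots,X_n)$. The function $G$ is bounded and continuous, and changing one argument changes it by at most $c=2/n$.

Fix $i\le n$. For $i\le j\le n+1$, let $G_j$ be the infimum of $G$ over the variables $x_i,\dots,x_{j-1}$, so that $G_i=G$. These functions are upper semicontinuous, hence Borel. With $\Delta_j=G_j-G_{j+1}$ we have

$$G=G_{n+1}+\sum_{j=i}^n\Delta_j,\qquad0\le\Delta_j\le c.$$

Put $T=(X_1,\dots,X_{i-1})$ and $Y_j=(X_j,\dots,X_n)$. Evaluated at the sample, $G_{n+1}$ depends only on $T$, and $\Delta_j$ only on $(T,Y_j)$.

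Let $j>i$, and apply (3.1) to a countable algebra generating the Borel sets. Almost surely, the conditional law of $Y_j$ given $\mathcal F_i$ differs from the law of $Y_j$ by at most $\phi_{j-i}$ on every Borel set. Hence, with $w_j(u)=\mathbb E\Delta_j(u,Y_j)$,

$$\big|\mathbb E[\Delta_j(T,Y_j)\mid\mathcal F_i]-w_j(T)\big|\le c\,\phi_{j-i}.$$

The term $j=i$ lies in $[0,c]$, so

$$\mathbb E[J_n\mid\mathcal F_i]-G_{n+1}(T)-\sum_{j>i}w_j(T)\in[-cS_\phi,\ c+cS_\phi].$$

Thus the martingale difference $D_i=\mathbb E[J_n\mid\mathcal F_i]-\mathbb E[J_n\mid\mathcal F_{i-1}]$ lies in an $\mathcal F_{i-1}$-measurable interval of length $\ell=c(1+2S_\phi)$.

Hoeffding's lemma [6] states that a centred variable $D$ with values in an interval of length $\ell$ satisfies $\mathbb Ee^{\lambda D}\le e^{\lambda^2\ell^2/8}$ for all real $\lambda$. Applying it conditionally to $D_n,\dots,D_1$ and optimizing in Markov's inequality, we get

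$$\mathbb P(|J_n-\mathbb EJ_n|>s)\le2e^{-2s^2/(n\ell^2)}.$$

Taking $s=r/\sqrt n$ gives (2.2). $\square$

### 4.2 Proof of Theorem 2.1

Give $\mathbb R^d$ the maximum norm $|\cdot|$, and for $g\in L^1$ let

$$\omega_g(\eta)=\sup_{|z|\le\eta}\|g(\cdot-z)-g\|.$$

We use the textbook fact that $\omega_g(\eta)\to0$ as $\eta\to0$.

**Lemma 4.1.** *Let $B_0,\dots,B_N$ be a Borel partition of $\mathbb R^d$ in which $B_1,\dots,B_N$ are nonempty and have diameter at most $\eta h$. Then $\nu=L_n-\mu$ satisfies*

$$\|K_h*\nu\|\le\sum_{j=0}^N|\nu(B_j)|+2\omega_K(\eta)+2\mu(B_0).$$

*Proof.* Put $u_y=K_h(\cdot-y)$ and pick $y_j\in B_j$ for $j\ge1$. By scaling, $\|u_y\|=1$, and $\|u_y-u_{y_j}\|\le\omega_K(\eta)$ for $y\in B_j$. Now

$$K_h*\nu=\sum_{j=1}^N\nu(B_j)\,u_{y_j}+\sum_{j=1}^N\int_{B_j}(u_y-u_{y_j})\,\nu(dy)+\int_{B_0}u_y\,\nu(dy).$$

As $|\nu|\le L_n+\mu$, the norms of the three terms are at most, respectively,

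$$\sum_{j=1}^N|\nu(B_j)|,\qquad2\omega_K(\eta),\qquad(L_n+\mu)(B_0)=\nu(B_0)+2\mu(B_0).\qquad\square$$

*Proof of Theorem 2.1.* Write $h=h_n$, and take $\varepsilon>0$ so small that $t:=(\delta-5\varepsilon)/2-\phi_k>0$.

**Step 1.** Choose $\eta>0$ with $\omega_K(\eta)\le\varepsilon$, and $R>0$ such that the complement $B_0$ of $[-R,R)^d$ has $\mu(B_0)\le\varepsilon$. Cut $[-R,R)^d$ into $N=\lceil2R/(\eta h)\rceil^d$ equal cubes $B_1,\dots,B_N$. By (H2), $N=o(n)$.

By dominated convergence,

$$\|K_h*f-f\|\le\int K(z)\,\omega_f(h|z|)\,dz\longrightarrow0.$$

Since $f_n^*-f=K_h*\nu+(K_h*f-f)$, Lemma 4.1 gives, for all $n$ beyond a nonrandom index,

$$J_n\le5\varepsilon+\sum_{j=0}^N|\nu(B_j)|=5\varepsilon+2\max_A\nu(A).$$

Here $A$ runs over the $2^{N+1}$ unions of cells, and the equality holds because $\nu(\mathbb R^d)=0$.

**Step 2.** For such $n$, the event $J_n>\delta$ forces $\nu(A)>\phi_k+t$ for one of these sets. By Lemma 3.1,

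$$\mathbb P(J_n>\delta)\le2^{N+1}\,k\,e^{-t^2\lfloor n/k\rfloor/4}.$$

As $N=o(n)$, the left side of (2.1) is at most $-t^2/(4k)$. Letting $\varepsilon\to0$ gives (2.1). If $\phi_k\to0$, then every $\delta>0$ exceeds some $2\phi_k$, which proves (1.1). $\square$

## 5 Concluding remarks

**Random fields.** The proof of Theorem 2.1 compares only one variable at a time with distant ones. It therefore extends that theorem to a class of random fields, an extension asked about in [7].

Let $(X_i)_{i\in\mathbb Z^D}$ have a common density $f$. Suppose that there are numbers $\phi_k\to0$ such that, for all $i$, $k$ and Borel $A$,

$$\mathbb P\big(X_i\in A\mid X_j,\ |j-i|\ge k\big)\le\mu(A)+\phi_k\quad\text{a.s.}$$

Observe the field on $\{1,\dots,s\}^D$, so that $n=s^D$. In Lemma 3.1, use the $k^D$ cosets of $k\mathbb Z^D$ as residue classes, and condition each variable on the preceding ones in any enumeration of its class. For $s\ge k$ the bound becomes $k^D\exp(-t^2\lfloor s/k\rfloor^D/4)$. Section 4.2 then applies with this bound and gives (1.1) under (H1) and (H2).

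**The constant in Theorem 2.2.** Let $(\xi_i)$ be the stationary Markov chain on $\{0,1\}$ with $\mathbb P(\xi_i=1)=2/5$ which, at each step, keeps its state with probability $1/2$ and is otherwise redrawn from its stationary law. Given the chain, let the $X_i$ be independent, uniform on $[0,1]$ if $\xi_i=1$ and uniform on $[5,9]$ if $\xi_i=0$. Then $\phi_k=\frac35\,2^{-k}$ and $S_\phi=3/5$.

Take $K$ uniform on $[5,8]$ and bandwidth $1$. This is allowed, since (H2) does not restrict any single $h_n$. Put $p_n=\frac1n\sum_{i\le n}\xi_i$.

The observations in $[0,1]$ contribute to $f_n^*$ a function of mass $p_n$, bounded by $p_n/3$ and supported in $[5,9]$, where $f=3/20$. The others contribute only where $f=0$. So on the event $p_n\le9/20$,

$$J_n=2-2\int\min(f_n^*,f)\,dx=2-2p_n.$$

By Chebyshev's inequality this event has probability $1-O(1/n)$. The central limit theorem for finite Markov chains then shows that $\sqrt n(J_n-\mathbb EJ_n)$ is asymptotically centred normal, with variance

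$$4\cdot\frac25\cdot\frac35\cdot\frac{1+1/2}{1-1/2}=\frac{72}{25}>\frac{64}{25}=(1+S_\phi)^2.$$

Hence (2.2) with $1+S_\phi$ in place of $1+2S_\phi$ fails when $r$, and then $n$, are taken large enough.
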